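# Nonlinear Distributed Observers Track an Unstable Leader in Mean Square under Brownian Multiplicative Noises of Any Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known conditions for mean square tracking of an unstable leader over links with multiplicative noises bound the noise intensity $\sigma^2$. We show that continuous-time nonlinear observers need no such bound when the noises have continuous paths. The leader is linear and observable, the heterogeneous linear followers are stabilizable and detectable, the regulator equations are solvable, and the digraph has a spanning tree. One globally Lipschitz observer then gives mean square bounded output tracking for every $\sigma$. Without additive noises, the error decays exponentially, with constants independent of $\sigma$. For martingale noises with relative jumps at most $b$, we give necessary conditions and sufficient conditions in terms of $\min\{\sigma^2,b\}$. For a scalar leader with pole $a>0$, some causal strategy tracks under all such noises, correlated ones included, if and only if $2a\min\{\sigma^2,b\}<1$.

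## I. Introduction

In cooperative output regulation, each follower reconstructs the leader's state with a distributed observer and passes the estimate to a local regulator [2]. Fading links add noises whose intensity grows with the relative signal being measured. Ni and Li [3] and Li, Wu and Zhang [4] studied first-order consensus under such noises. Zong *et al.* [5] treated identical linear agents with delays.

Li and Li [1] considered heterogeneous followers with additive and multiplicative Brownian noises. They obtained mean square bounded tracking when
$$\sigma^2\lambda_0^u<\lambda_1/4 .$$
Here $\lambda_0^u$ is the sum of the real parts of the leader's unstable eigenvalues, and $\lambda_1$ is the least eigenvalue of the grounded Laplacian. For scalar agents on a star without additive noises, they gave $2a\sigma^2<1$ as necessary and sufficient within their linear observers. They read this as a limit on cooperatability, and left Lévy noises for future work. Similar thresholds are classical for a single loop [6], [7]. This raises the question whether the limit belongs to the network or to the observers.

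The closest work we know on nonlinear strategies is by Ding, Peres, Ranade and Zhai [8]. They studied one scalar discrete-time plant, observed through an i.i.d. gain of known law, without additive noise. They showed that nonlinear control strictly improves the linear threshold for Gaussian gains and tolerates some instability for zero-mean gains. For a class of laws including the Gaussian, no controller tolerates large instability.

This paper answers the question for continuous-time networks, under the assumptions of [1] on the agents and on any digraph with a spanning tree. The contributions are as follows.

(i) For noises with continuous paths there is no threshold. We add one scalar nonlinear filter per channel to any convergent noise-free observer with constant link gains. The result works for all noise intensities at once, keeps the link model of [1], and needs no independence of the noises. The links follow a fixed periodic schedule (Theorem 1).

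(ii) With jumps, the relevant parameter is $\beta=\min\{\sigma^2,b\}$. Tracking is possible if $\beta(\lambda_0^u+\rho_0^u)$ is below a universal constant, where $\rho_0^u$ is the largest modulus of a leader eigenvalue in the closed right half-plane (Theorem 2). We also give necessary conditions for all causal strategies (Theorem 3). The two agree up to universal constants for single-output leaders with real spectrum and one informed follower.

(iii) For a scalar unstable leader, the exact worst-case condition is $2a\beta<1$. Beyond the star, this result lets a follower subtract a signal different from the one it broadcasts (Theorem 4).

Several tools are borrowed. We smooth convex functions as Yamada and Watanabe [9] do, and Lemma 2 adapts the expanding truncations of stochastic approximation [10]. Theorem 3 uses the erasure argument of intermittent filtering [11], volume counting from data-rate theory [12], and the idea in [8] of revealing a signal's order of magnitude.

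Section II sets up the problem, Section III states the results, Section IV works out an example, and Section V concludes. Proofs are in the appendices.

*Notation.* We write $x^+=\max\{x,0\}$ and $2^{\mathbb Z}=\{2^l:l\in\mathbb Z\}$. For a martingale $M$, $\Delta M$ is its jump, $[M]$ its quadratic variation, and $\langle M\rangle$ its predictable quadratic variation. We set $\lambda_0^u=\sum_l(\operatorname{Re}\lambda_l(A_0))^+$, and $\rho_0^u=0$ if $A_0$ is Hurwitz.

## II. Problem Formulations

The leader $0$ and the followers $1,\dots,N$ obey
$$\dot x_0=A_0x_0,\quad y_0=C_0x_0\in\mathbb R^p,\qquad \dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i, \tag{1}$$
with deterministic unknown initial states. Agent $j$ broadcasts $s_j\in\mathbb R^p$, and $s_0=y_0$. On a link from $j$ to $i$, follower $i$ chooses a reference $r_{ij}$ and receives
$$dz_{ij}=g_{ij}\,dt+dM_{ij},\qquad g_{ij}=s_j-r_{ij},\qquad z_{ij}(0)=0. \tag{2}$$
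A scalar component of a link is a *channel*. The noises belong to the class $\mathcal M(\sigma,b,\Upsilon)$ if, on every channel, $M$ is a locally square integrable martingale for a common filtration and
$$d\langle M\rangle\le(\sigma^2g^2+\Upsilon^2)\,dt,\qquad |\Delta M(t)|\le b\,|g(t-)|. \tag{3}$$
Throughout, $\beta=\min\{\sigma^2,b\}$.

*Remark 1.* The noises of [1] are $dM_{ij}=\Upsilon_{ij}dw_{1ij}+\sigma_{ij}g_{ij}dw_{2ij}$, so $b=\beta=0$. The class also contains unknown adapted intensities. It contains $dM=g(t-)dL$ for every centered Lévy process $L$ with variance rate at most $\sigma^2$ and jumps at most $b$ in size.

### A. Admissible distributed observation and cooperative control strategies

A strategy is *admissible* if $u_i,s_i,r_{ij}$ are measurable nonanticipative functionals of $y_i$ and the signals $z_{ij}$ entering $i$. They must have càdlàg paths, and each follower's local loop must have a unique solution for every càdlàg input. A strategy is *single-signal* if $r_{ij}=s_i$, as in [1]. An *execution* is an adapted solution of the closed loop with noises satisfying (3).

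We now define our observer. Let $Q$ be the continuous odd function such that $Q(2x)=2Q(x)$, $Q=1$ on $[3/4,5/4]$, and $Q$ is affine on $[5/4,3/2]$. Put $\phi(x)=x-Q(x)$. Its slopes are $1$ and $-3$, so $\phi$ is $3$-Lipschitz. Also
$$|\phi(x)|\le|x|/3,\qquad \phi(\pm h+\theta)=\theta\quad\text{for }h\in2^{\mathbb Z},\ |\theta|\le h/4. \tag{4}$$
Both functions act componentwise on vectors.

Choose a set of links to be used, with gains $G_{ij}$. Label them by $1,\dots,m$ so that the link from $j$ to $i$ shares its label with no other used link entering $i$ or $j$. Distinct labels always work. A tree needs two labels, and a star needs one.

For $k>0$, divide time into slots of length $1/k$, labelled cyclically. Let $\alpha_{ij}(t)=1$ during the link's slots and $0$ otherwise. With sums over used links, set
$$\begin{aligned}
\dot{\hat x}_{i0}&=A_0\hat x_{i0}+\textstyle\sum_jG_{ij}\xi_{ij},\\
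d\xi_{ij}&=k\alpha_{ij}\,[\,dz_{ij}-Q(\xi_{ij})\,dt\,],\\
s_i=r_{ij}&=C_0\hat x_{i0}+\textstyle\sum_l\alpha_{il}\,\phi(\xi_{il}).
\end{aligned}\tag{5}$$
The local controller is that of [1], with $\Pi_i,\Gamma_i$ as in Assumption 3 below:
$$\dot{\hat x}_i=A_i\hat x_i+B_iu_i+H_i(y_i-C_i\hat x_i),\qquad u_i=K_{1i}\hat x_i+K_{2i}\hat x_{i0},\qquad K_{2i}=\Gamma_i-K_{1i}\Pi_i. \tag{6}$$
This strategy is admissible and single-signal. With the noises of [1], the closed loop has globally Lipschitz coefficients, and hence a unique strong solution.

Put $\delta_i=\hat x_{i0}-x_0$, $\delta_0=0$, $\theta_{ij}=C_0(\delta_j-\delta_i)$ and $\zeta_{ij}=\xi_{ij}-\theta_{ij}$. By the labelling rule, $g_{ij}=\theta_{ij}-\phi(\xi_{ij})$ whenever $\alpha_{ij}=1$. Stacking these variables, with $\alpha$ diagonal, gives
$$\dot\delta=\mathcal A\delta+\mathcal B\zeta,\qquad \theta=\mathcal C\delta,\qquad d\zeta=-(k\alpha\zeta+\dot\theta)\,dt+k\alpha\,dM. \tag{7}$$
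Here $\mathcal A$ is the matrix of the noise-free system $\dot\delta_i=A_0\delta_i+\sum_jG_{ij}C_0(\delta_j-\delta_i)$.

### B. Assumptions

**Assumption 1.** Each $(A_i,B_i)$ is stabilizable and each $(A_i,C_i)$ is detectable, $i\ge1$.

**Assumption 2.** $(A_0,C_0)$ is observable.

**Assumption 3.** For each $i\ge1$, the equations $\Pi_iA_0=A_i\Pi_i+B_i\Gamma_i$, $C_i\Pi_i=C_0$ are solvable.

**Assumption 4.** The digraph has a spanning tree rooted at the leader.

## III. Main Results

**Definition 1.** A strategy achieves *mean square bounded output tracking* for $\mathcal M(\sigma,b,\Upsilon)$ if there is a constant $C$, independent of the initial states, such that every execution satisfies
$$\limsup_{t\to\infty}\mathbb E\|y_i(t)-y_0(t)\|^2\le C,\qquad i=1,\dots,N.$$
If $C=0$, it achieves *mean square output tracking*.

Let $X$ stack $\delta$, $\xi$, and all $x_i-\hat x_i$ and $x_i-\Pi_ix_0$. Note that $y_i-y_0=C_i(x_i-\Pi_ix_0)$.

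**Theorem 1.** Let Assumptions 1–4 hold. Choose any gains and any $\mu>0$ such that the eigenvalues of $\mathcal A$, $A_i+B_iK_{1i}$ and $A_i-H_iC_i$ have real parts below $-\mu$. There is $k_0$ such that, for each $k\ge k_0$, there is $C$ with the following property. For all $\sigma,b,\Upsilon$ with $6k\beta\le1$, every execution of (5)–(6) satisfies
$$\mathbb E\|X(t)\|^2\le Ce^{-2\mu t}\|X(0)\|^2+C(1+\sigma^2)\Upsilon^2,\qquad t\ge0. \tag{8}$$
Neither $k_0$ nor $C$ depends on $\sigma,b,\Upsilon$. In particular, for noises with continuous paths, one strategy achieves mean square bounded output tracking for all $\sigma$ and $\Upsilon$, and mean square output tracking when $\Upsilon=0$.

See Appendix B for the proof.

*Remark 2.* Suitable gains always exist: use a spanning tree and a common $G$ with $A_0-GC_0$ Hurwitz. When $b=\Upsilon=0$, the time needed to reach mean square error $\varepsilon$ is at most $(2\mu)^{-1}\ln(1/\varepsilon)+O(1)$, uniformly in $\sigma$. There is no conflict with [1, Theorem 4], since (5) lies outside the linear class considered there.

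The next condition covers jumps and does not involve the Laplacian or $N$.

**Theorem 2.** There is a universal constant $c_1>0$ with the following property. If Assumptions 1–4 hold and
$$\beta(\lambda_0^u+\rho_0^u)<c_1,$$
then a strategy of the form (5)–(6) achieves mean square bounded output tracking for $\mathcal M(\sigma,b,\Upsilon)$. It achieves mean square output tracking when $\Upsilon=0$.

See Appendix B for the proof. Large jumps, in contrast, obstruct every strategy.

**Theorem 3.** Let Assumptions 2 and 4 hold. Suppose an admissible strategy achieves mean square bounded output tracking for $\mathcal M(\sigma,b,\Upsilon)$. Then:

(I) $2\beta\max_l\operatorname{Re}\lambda_l(A_0)<1$.

(II) If some follower can be reached through only $d$ of the links leaving the leader, then $\beta\lambda_0^u\le c_2\,pd$, where $c_2$ is universal.

See Appendix B for the proof.

*Remark 3.* Suppose $p=d=1$ and the eigenvalues of $A_0$ in the closed right half-plane are real. Then $\rho_0^u\le\lambda_0^u$. In every dimension, tracking is possible if $\beta\lambda_0^u<c_1/2$ and impossible if $\beta\lambda_0^u>c_2$.

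For a scalar leader, the bound in (I) is attained.

**Theorem 4.** Let Assumptions 1–4 hold, with $p=1$ and $A_0=a>0$ a scalar. An admissible strategy achieving mean square bounded output tracking for $\mathcal M(\sigma,b,\Upsilon)$ exists if and only if
$$2a\min\{\sigma^2,b\}<1 .$$
When $\Upsilon=0$, the same condition characterizes mean square output tracking. On a star, the strategy can be taken single-signal.

See Appendix B for the proof.

*Remark 4.* Necessity refers to the worst noise in the class, not to each individual law. The proof of Theorem 3(II) drives different links by independent processes. So can the proof of (I), whenever some set of followers is entered by exactly one link. This covers stars, trees and all graphs with one informed follower. On other graphs, (I) uses correlated links.

## IV. An Example

The mechanism can be checked by hand. Let $\theta\ne0$ be an unknown constant, and consider
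$$dz=(\theta-\phi(\xi))(dt+\sigma\,dw),\qquad d\xi=k(dz-Q(\xi)dt),\qquad \xi(0)=0 .$$
Then $\zeta=\xi-\theta$ solves
$$d\zeta=-k\zeta\,dt+k\sigma(\theta-\phi(\zeta+\theta))\,dw .$$
Take $h\in2^{\mathbb Z}\cap[4|\theta|,8|\theta|)$. At $\zeta=\pm h$, the diffusion coefficient vanishes by (4) and the drift points inward. The coefficients are Lipschitz, so $|\zeta|\le h$ for all time, whatever $\sigma$ is. Itô's formula for $\zeta^2$ now gives
$$k^2\,\mathbb E\langle M\rangle_t\le64\theta^2(1+2kt).$$
Thus the estimate $\hat\theta=z(1)+\int_0^1\phi(\xi)dt=\theta+M(1)$ satisfies
$$\mathbb E(\hat\theta-\theta)^2\le64\theta^2(1+2k)/k^2 .$$

For the leader $\dot x_0=x_0$, apply this estimator to the current error on each unit interval, after factoring out the growth $e^t$. With $k=2000$, each interval multiplies the mean square error by at most $0.0641\,e^2<1/2$, for every $\sigma$. A linear observer with gain $k$ multiplies it by $e^{2-2k+k^2\sigma^2}$, which is at least $1$ for all $k$ once $\sigma^2\ge1/2$.

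## V. Conclusion

Under Assumptions 1–4, multiplicative noises with continuous paths never prevent mean square bounded tracking. For martingale noises with jumps, worst-case cooperatability is governed by $\min\{\sigma^2,b\}$, with an exact threshold for scalar leaders. We have not found the exact jump threshold for vector leaders, nor decided whether $\rho_0^u$ is needed in Theorem 2. Our observers work in continuous time and use a common clock. Sampled implementations are not treated, and [8] indicates that a fixed sampling period restores a threshold.

## Appendix A: Definitions and Lemmas

For $\eta>0$, fix a convex $C^2$ function $\Psi$ with $\Psi=0$ on $(-\infty,0]$, $\Psi'=1$ on $[\eta,\infty)$ and $\Psi''\le2/\eta$. Then $y^+-\eta\le\Psi(y)\le y^+$. For $h\ge0$, put
$$f_h(x)=\Psi(|x|-h).$$
This function is convex and $C^2$ with $f_h(0)=0$, so $xf_h'(x)\ge f_h(x)$.

In Itô's formula for $f_h(Y)$, the second-order terms, jumps included, are nonnegative and at most $\eta^{-1}d[Y]$. They vanish when $f_h''=0$ on the segment from $Y(t-)$ to $Y(t)$. For nonnegative predictable integrands, $[M]$ may be replaced by $\langle M\rangle$ under expectation. Since $\langle M\rangle$ is continuous, $M$ almost surely does not jump at a fixed time, so slot boundaries may be ignored.

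Given $\mu,\tau>0$, write
$$|Y|_\tau^2=\int_0^\tau e^{2\mu t}\,\mathbb E\|Y(t)\|^2dt .$$
The symbol $\kappa$ denotes constants that depend only on $m$.

**Lemma 1.** Consider one channel of (7), with $k=1$, $\beta\le1/6$ and $0<\mu\le1/(4m)$. Put $\omega^2=(1+\sigma^2)\Upsilon^2$ and $\mathcal E=\mathbb E\int_0^\tau e^{2\mu t}\alpha\,d\langle M\rangle$. Then
$$e^{2\mu\tau}\mathbb E\zeta(\tau)^2+|\zeta|_\tau^2+\mathcal E\le\kappa\big(|\theta|_\tau^2+|\dot\theta|_\tau^2+I\big), \tag{9}$$
where $I=\zeta(0)^2+\theta(0)^2+\omega^2e^{2\mu\tau}/\mu$.

*Proof.* The drift of (7) is linear, and $\alpha\,d\langle M\rangle/dt$ grows at most quadratically in $(\delta,\zeta)$. Localization and the inequalities of Doob and Gronwall give $\mathbb E\sup_{t\le\tau}(\|\delta\|^2+\|\zeta\|^2)<\infty$. Hence all terms in (9) are finite, and the stochastic integrals below have mean zero. We may assume $\Upsilon>0$, since the case $\Upsilon=0$ follows by letting $\Upsilon\downarrow0$ in (9).

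*Step 1.* We construct $W=W(\zeta,\theta)$ such that
$$0\le W\le2\zeta^2,\qquad \zeta^2\le\kappa(W+\theta^2+\omega^2), \tag{10}$$
$$\frac{d}{dt}\mathbb EW\le-\alpha\,\mathbb EW+\kappa\,\mathbb E\big[|\zeta|(|\dot\theta|+\omega)+\theta^2+\omega^2\big]\quad\text{a.e.} \tag{11}$$

If $\sigma^2\le1/6$, take $W=\zeta^2$. In active slots (4) gives $|g|\le(4|\theta|+|\zeta|)/3$, so $\sigma^2g^2\le\theta^2+\zeta^2$. Then (11) follows from Itô's formula.

Otherwise $b\le1/6$. Take $\eta=\Upsilon/\sqrt{1+\sigma^2}\le\omega$ and
$$W=\sum_{h\in2^{\mathbb Z}}w_h(\theta)f_h(\zeta),\qquad w_h(\theta)=\min\{h,(2h-8|\theta|)^+\}.$$
Only levels $h\le|\zeta|$ contribute, and they sum to at most $2|\zeta|$. Thus $W\le2\zeta^2$. If $|\zeta|>24|\theta|$, the level $h\in(|\zeta|/3,2|\zeta|/3]$ has $w_h=h$, so $W\ge\frac29\zeta^2-\eta|\zeta|$. This proves (10).

Apply Itô's formula to each summand. The drift $-\alpha\zeta$ contributes at most $-\alpha W$ in total, and the drift $-\dot\theta$ at most $2|\zeta\dot\theta|$. Each $w_h$ is $8$-Lipschitz, and is locally constant unless $h/8\le|\theta|\le h/4$. At most two levels meet this condition at any time. So the variation of the weights contributes at most $16|\zeta\dot\theta|$.

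For the second-order terms, suppose $\alpha=1$ and $w_h(\theta)>0$, so that $|\theta|<h/4$. Put $y=|\zeta(t-)|-h$. By (4), with the sign of $\zeta(t-)$,
$$|g(t-)|=|\phi(\pm h+\theta)-\phi(\zeta(t-)+\theta)|\le3|y|.$$
Hence $|\Delta\zeta|\le|y|/2$, and the second-order terms vanish unless $0<y<2\eta$. In that range $g^2\le36\eta^2$. Their expected contribution per unit time is therefore at most
$$\mathbb E\sum_{h\le|\zeta|}h\,(36\sigma^2\eta+\Upsilon^2/\eta)\le74\,\omega\,\mathbb E|\zeta| .$$
These bounds also justify summation over $h$, and show that $\mathbb EW$ is absolutely continuous. This proves (11).

*Step 2.* We have $\int_s^t\alpha\ge(t-s)/m-1$ and $2\mu\le1/(2m)$. Integrating (11) gives
$$e^{2\mu\tau}\mathbb EW(\tau)+\int_0^\tau e^{2\mu t}\mathbb EW\,dt\le\kappa\big(|\zeta|_\tau(|\dot\theta|_\tau+\sqrt I)+|\theta|_\tau^2+I\big).$$
Also $e^{2\mu\tau}\mathbb E\theta(\tau)^2\le\theta(0)^2+2|\theta|_\tau^2+|\dot\theta|_\tau^2$. Together with (10) and Young's inequality, this bounds the first two terms of (9). Finally, Itô's formula for $e^{2\mu t}\zeta^2$ gives
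$$\mathcal E\le e^{2\mu\tau}\mathbb E\zeta(\tau)^2+3|\zeta|_\tau^2+|\dot\theta|_\tau^2 .\qquad\square$$

**Lemma 2.** Let $a>0$ and $2a\beta<1$. There are $T,C>0$, and for each $R_0>0$ a nonanticipative rule $z\mapsto\xi$, with the following property. If $\theta$ is constant, $g=\theta-\xi$, $dz=g\,dt+dM$, and (3) holds, then
$$\mathbb Eg(T)^2\le\tfrac14e^{-2aT}\theta^2+C(\Upsilon+R_0)^2. \tag{12}$$

*Proof.* Choose $k>2a$ with $k\beta<1$. If $k\sigma^2<1$, take $\xi=kz$. Then $\frac d{dt}\mathbb Eg^2\le-k\mathbb Eg^2+k^2\Upsilon^2$, and (12) holds for large $T$.

Now let $kb<1$. Choose $\nu>2$ and $\epsilon>0$ such that
$$k\vartheta-2\epsilon>2a,\qquad \vartheta=(\nu-2)/(\nu-1).$$
Start from $\xi=0$ and $R=R_0$, and let $d\xi=k\,dz$ and $\dot R=\epsilon R$. Whenever the proposed value $\xi'=\xi(t-)+k\Delta z$ satisfies $|\xi'|\ge R$, *reset* $\xi$ to $0$ and $R$ to $2|\xi'|$. Each reset needs a change of at least $R_0/k$ in $z$, so resets do not accumulate. Always $|\xi|<R$.

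Put $\eta=\Upsilon+R_0$ and $f=f_0$. A noise jump changes $g$ by at most $kb|g|$. So the second-order terms for $f(g)$ vanish unless $|g(t-)|\le\eta/(1-kb)$. Apart from the resets themselves,
$$df(g)\le(-kf(g)+L\eta)\,dt+d(\text{local martingale}), \tag{13}$$
where $L=k^2(1+\sigma^2/(1-kb)^2)$. Below, $C'$ denotes constants independent of $T,\theta,\eta$.

*Step 1: a high moment.* Let $D=|\theta|+(1+LT)\eta$. From one reset up to the proposed value at the next, $f(g)+L\eta(T-t)$ is a nonnegative supermartingale starting at most at $D$. If $R\ge2D$ at its start, the next reset requires $f(g)\ge R/2$. It therefore occurs by time $T$ with conditional probability at most $2D/R$.

The process $\bar R=Re^{-\epsilon t}$ starts at most at $D$ and is constant between resets. Since $|\xi'|\le2R+|\theta|$, a reset raises it to at most $4\bar R+2D$. Put $\Lambda=4\cdot6^\nu$. When $\bar R$ first reaches $\Lambda D$, it is at most $6\Lambda D$. Each later reset multiplies it by at most $6$, and has conditional probability at most $6^{-\nu}/2$. Hence $\mathbb E\bar R(T)^\nu\le2(6\Lambda D)^\nu$, and
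$$\mathbb E|g(T)|^\nu\le C'e^{\nu\epsilon T}D^\nu. \tag{14}$$
If $|\theta|<4\eta e^{kT}$, this gives (12), with $C$ depending on $T$. From now on assume $\eta e^{kT}\le|\theta|/4$. Then $D\le C'|\theta|$.

*Step 2: the first moment.* Let $\tau_1$ and $\tau_2$ be the first times when $R\ge|\theta|/2$ and $R\ge2|\theta|$. Consider
$$V(t)=e^{kt-2R/|\theta|}f(g)\,\mathbf 1\{t<\tau_1\}.$$
At a reset before $\tau_1$, $|\xi'|<|\theta|/4$ and $f(\theta-\xi')\ge|\theta|/2$. So $f(g)$ grows by a factor of at most $1+2|\xi'|/|\theta|$, while $R$ increases by at least $|\xi'|$. Thus resets do not increase $V$. By (13),
$$\mathbb EV(t)\le|\theta|+L\eta e^{kT}/k\le C'|\theta|,\qquad t\le T.$$
On $\{t<\tau_1\}$ we have $V(t)\ge e^{kt-1}|\theta|/4$. Hence $\mathbb P(\tau_1>t)\le C'e^{-kt}$ for $t\le T$. Since $R$ quadruples within time $\epsilon^{-1}\ln4$, the same bound holds for $\tau_2$. It follows that $\mathbb Ee^{k(\tau_2\wedge T)}\le C'(1+T)$.

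At time $\tau_2\wedge T$ we have $|g|\le3|\theta|$. A later reset takes $|g|$ from at least $|\theta|$ to $|\theta|$, and so does not increase $f(g)$. Using (13) again,
$$e^{kT}\mathbb Ef(g(T))\le3|\theta|\,\mathbb Ee^{k(\tau_2\wedge T)}+L\eta e^{kT}/k .$$
Since $|g|\le f(g)+\eta$, we obtain $\mathbb E|g(T)|\le C'(1+T)e^{-kT}|\theta|$.

*Step 3.* Hölder's inequality and (14) give
$$\mathbb Eg(T)^2\le(\mathbb E|g(T)|)^\vartheta(\mathbb E|g(T)|^\nu)^{1-\vartheta}\le C'(1+T)e^{-(k\vartheta-2\epsilon)T}\theta^2 .$$
This proves (12) for large $T$. $\square$

For $U\in[0,1)$, define $J_U(0)=0$ and $J_U(x)=\operatorname{sgn}(x)\,2^{\lfloor\log_2|x|+U\rfloor-U}$. The level sets of $J_U$ are intervals, and $|J_U(x)|\le|x|$. If $U$ is uniform, then $\mathbb EJ_U(x)=x/(2\ln2)$.

**Lemma 3.** If $Z$ is constant or has a log-concave density, then for each fixed $U$ the entropy of $J_U(Z)$ is at most a universal constant $H_*$.

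*Proof.* The constant case is trivial. Otherwise let $Y=Z/(\mathbb EZ^2)^{1/2}$, with standard deviation $s$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [13, Lemma 5.5].

Let $0<x\le1/4$. If $s\ge\sqrt x$, then $\mathbb P(|Y|\le x)\le2\sqrt x$. If not, $|\mathbb EY|-x\ge1/2$, and Chebyshev's inequality gives the same bound. Also $\mathbb P(|Y|\ge x)\le x^{-2}$ for all $x>0$. So $\mathbb E|\log_2|Y||$ is universally bounded.

Thus $J_U(Z)$ is determined by a sign and an integer with universally bounded first absolute moment. Such an integer has universally bounded entropy. $\square$

## Appendix B: Proofs of Theorems

The variables $\tilde x_i=x_i-\hat x_i$ and $\chi_i=x_i-\Pi_ix_0$ satisfy
$$\dot{\tilde x}_i=(A_i-H_iC_i)\tilde x_i,\qquad \dot\chi_i=(A_i+B_iK_{1i})\chi_i-B_iK_{1i}\tilde x_i+B_iK_{2i}\delta_i. \tag{15}$$
By variation of constants and Minkowski's inequality, mean square bounds on $\delta_i$ pass to $\chi_i$, and hence to $y_i-y_0$.

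*Proof of Theorem 1.* Fix a positive diagonal matrix $D$ and define
$$\mathcal T(s)=D\mathcal C(sI-\mathcal A)^{-1}\mathcal BD^{-1},\qquad \gamma_l=\sup_{\operatorname{Re}s=-\mu}\|s^l\mathcal T(s)\|\ \ (l=0,1),\qquad \gamma=(1+\gamma_0)\gamma_1 .$$
We prove the theorem with
$$k_0=\kappa_m(\gamma+\mu), \tag{16}$$
where $\kappa_m$ depends only on $m$.

Rescale time by $t\mapsto kt$ and multiply $M$ by $k$. This multiplies $\sigma^2,b,\Upsilon^2$ by $k$, and divides $\gamma,\mu$ by $k$. So we may assume $k=1$, $\beta\le1/6$ and $\gamma+\mu\le1/\kappa_m\le1/(4m)$.

From now on, $\theta,\zeta,M$ stand for $D\theta,D\zeta,DM$, and $\mathcal E$ is summed over channels. Summing (9) with the squared weights gives
$$e^{2\mu\tau}\mathbb E\|\zeta(\tau)\|^2+|\zeta|_\tau^2+\mathcal E\le\kappa(|\theta|_\tau^2+|\dot\theta|_\tau^2)+CI_0, \tag{17}$$
where $I_0=\|X(0)\|^2+\omega^2e^{2\mu\tau}$. Constants $C$ are independent of $\tau,\sigma,b,\Upsilon$.

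By Plancherel's theorem, the causal filters $\mathcal T$ and $s\mathcal T$ have gains at most $\gamma_0$ and $\gamma_1$ in $|\cdot|_\tau$. Thus
$$|\dot\theta|_\tau\le\gamma_1|\zeta|_\tau+C\|X(0)\| . \tag{18}$$

To bound $\theta$, define the diagonal matrix $q(t)=\int_t^\infty\exp(-\int_t^s\alpha)\,ds$. Then $\|q\|\le em$ and $\dot q=\alpha q-I$. By (7),
$$\zeta\,dt=-d(q\zeta)-q\dot\theta\,dt+q\alpha\,dM .$$
Let $\mathsf T$ be the impulse response of $\mathcal T$. Substituting and integrating by parts yields
$$\theta(t)=D\mathcal Ce^{\mathcal At}\delta(0)+\mathsf T(t)q(0)\zeta(0)-(s\mathcal T)[q\zeta](t)-\mathcal T[q\dot\theta](t)+\int_0^t\mathsf T(t-v)\,q(v)\alpha(v)\,dM(v).$$
By Itô's isometry and Fubini's theorem, the last term has squared norm $|\cdot|_\tau^2$ at most $(em)^2\|S\|\mathcal E$, where $S=\int_0^\infty e^{2\mu t}\mathsf T(t)^{\rm T}\mathsf T(t)\,dt$. No independence is needed, because $\operatorname{Tr}(SV)\le\|S\|\operatorname{Tr}V$ for $V\ge0$. Moreover,
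$$\|S\|\le\frac1{2\pi}\int_{\mathbb R}\min\{\gamma_0,\gamma_1/|v|\}^2dv=\frac2\pi\gamma_0\gamma_1\le\gamma .$$
Therefore
$$|\theta|_\tau\le em\big(\gamma_1|\zeta|_\tau+\gamma_0|\dot\theta|_\tau+\sqrt{\gamma\mathcal E}\big)+C\|X(0)\|.$$
With (18) and $\gamma\le1$, this gives
$$|\theta|_\tau^2+|\dot\theta|_\tau^2\le\kappa\gamma(|\zeta|_\tau^2+\mathcal E)+C\|X(0)\|^2 .$$

For $\kappa_m$ large, the first term on the right can be absorbed into the left side of (17). Hence $e^{2\mu\tau}\mathbb E\|\zeta(\tau)\|^2+|\zeta|_\tau^2\le CI_0$. Since $\mathcal A+\mu I$ is Hurwitz, (7) and the Cauchy–Schwarz inequality give $e^{2\mu\tau}\mathbb E\|\delta(\tau)\|^2\le CI_0$. The same bound follows for $\xi$, which is linear in $(\delta,\zeta)$. As $\tau$ is arbitrary, (15) yields (8). $\square$

*Proof of Theorem 2.* Use a spanning tree with a common gain $G$. Label its links by the parity of their depth, so $m=2$. Write $A_0=\operatorname{diag}(A_u,A_s)$ and $C_0=(C_u,C_s)$, where $A_s$ is Hurwitz and $A_u$ has its spectrum in the closed right half-plane. If $A_u$ is absent, take $G=0$, so that $\gamma=0$.

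Otherwise let $\epsilon>0$. By observability, the equation $(A_u+\epsilon I)^{\rm T}P+P(A_u+\epsilon I)=C_u^{\rm T}C_u$ has a solution $P>0$. Choose coordinates with $P=I$, and take $G=(C_u,0)^{\rm T}$. Then
$$F:=A_u-C_u^{\rm T}C_u=-A_u^{\rm T}-2\epsilon I,\qquad F+F^{\rm T}=-C_u^{\rm T}C_u-2\epsilon I .$$
So $F$, $A_0-GC_0$ and $\mathcal A$ are Hurwitz. The diagonal blocks of $\mathcal T$ for $D=I$ equal
$$\mathcal T_0(s)=-C_u(sI-F)^{-1}C_u^{\rm T}.$$

We bound $\mathcal T_0$ on the imaginary axis. If $(sI-F)x=C_u^{\rm T}v$, multiply by $x^*$ and take real parts. This gives $\frac12\|C_ux\|^2\le\|C_ux\|\|v\|$, so $\|\mathcal T_0\|\le2$.

Next, $\|C_u\|^2\le\operatorname{Tr}(C_u^{\rm T}C_u)=2\lambda_0^u+O(\epsilon)$. In a Schur basis for $F$, the strictly upper triangular part of $F$ equals that of $-C_u^{\rm T}C_u$, and its Frobenius norm is at most this trace. Hence $\|F\|\le\rho_0^u+2\lambda_0^u+O(\epsilon)$. Treating $|s|\le2\|F\|$ and $|s|\ge2\|F\|$ separately,
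$$\|s\mathcal T_0(s)\|\le\max\{4\|F\|,2\|C_u\|^2\}\le8(\lambda_0^u+\rho_0^u)+O(\epsilon).$$

An off-diagonal block $(i,l)$ of $\mathcal T$ vanishes unless $l$ is an ancestor of $i$. Give the link entering $i$ the weight $\epsilon_1^{\operatorname{depth}(i)}$ in $D$. As $\epsilon_1\to0$, the off-diagonal blocks of $\mathcal T$ and $s\mathcal T$ tend to zero uniformly, and the diagonal blocks are unchanged.

Choose $\epsilon$, then $\mu$, then $\epsilon_1$ small. This makes $\gamma+\mu$ smaller than any given number above $24(\lambda_0^u+\rho_0^u)$. With $c_1=1/(144\kappa_2)$, (16) gives $6k_0\beta\le1$, and Theorem 1 applies. $\square$

*Proof of Theorem 3.* Assume $\beta>0$ and $\lambda_0^u>0$, since otherwise both claims are trivial. Fix the followers' initial states. In both constructions the received signals are piecewise constant, so the execution is defined recursively from jump to jump.

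(I) Let $\mathcal P$ be a Poisson process of rate $1/\beta$, and set $dz_{ij}=\beta g_{ij}(t-)\,d\mathcal P$ on every link. Then $d\langle M\rangle=\beta g^2dt$ and $|\Delta M|\le\beta|g(t-)|$, so (3) holds.

On $\{\mathcal P(t)=0\}$, the output $y_i(t)$ does not depend on $x_0(0)$. The average of the mean square errors for $x_0(0)=\pm x$ is therefore at least
$$e^{-t/\beta}\|C_0e^{A_0t}x\|^2 .$$
Let $a=\max_l\operatorname{Re}\lambda_l(A_0)$, and let $x$ be the real part of a corresponding eigenvector. By observability, its phase can be chosen so that $C_0x\ne0$. The function $e^{-at}C_0e^{A_0t}x$ is periodic or constant. If $2a\beta\ge1$, the displayed quantity has upper limit at least $\|C_0x\|^2$. Scaling $x$ contradicts Definition 1.

If a set of followers is entered by exactly one link, use independent Poisson processes on the links. The same argument applies to a follower in that set, on the event that this link has not yet jumped.

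(II) Give each link an independent Poisson clock of rate $r=(2\ln2)/\beta$, with independent uniform marks $U$. At each ring, set $\Delta z=\beta J_U(g(t-))$ on the channels of that link. The mean rate of change of $z$ is $g$, and the jumps are at most $\beta|g|$. The variance rate is
$$r\beta^2\,\mathbb E_UJ_U(g)^2\le r\beta^2|g|\,\mathbb E_U|J_U(g)|=\beta g^2 .$$
So (3) holds.

Let $x_0(0)$ be independent of the clocks and marks, and uniform on a ball of volume one in the unstable subspace of $A_0$. Condition on all clocks and marks. Let $i$ be the follower in the statement, and let $Y_t$ list the jumps up to time $t$ on its $pd$ leader channels.

The signals of $i$, and of all followers that can reach $i$, are functions of $Y_t$. Each new entry is therefore $\beta J_U$ of an affine function of $x_0(0)$, and that function is determined by the earlier entries. By induction, $x_0(0)$ given $Y_t$ is uniform on a convex set $\mathcal K_t$. Its affine images are then log-concave or constant. Lemma 3 and the chain rule for entropy give
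$$\mathbb E\ln(1/\operatorname{vol}\mathcal K_t)\le H_*\,pd\,rt. \tag{19}$$

Let $C$ be the constant in Definition 1. Let $\mathcal S_t$ be the set of $x$ in the unstable subspace such that
$$\int_t^{t+1}\|y_i(v)-C_0e^{A_0v}x\|^2dv\le8(C+1).$$
By Markov's inequality and the reverse Fatou lemma, $\mathbb P(x_0(0)\in\mathcal S_t)\ge3/4$ for large $t$. By observability, $e^{A_0t}\mathcal S_t$ has uniformly bounded diameter. Hence $\operatorname{vol}\mathcal S_t\le C'e^{-\lambda_0^ut}$. Since $\mathcal S_t$ is determined by $Y_{t+1}$, the clocks and the marks,
$$\tfrac34\le\mathbb E\min\{1,\ C'e^{-\lambda_0^ut}/\operatorname{vol}\mathcal K_{t+1}\}.$$
So $\operatorname{vol}\mathcal K_{t+1}\le2C'e^{-\lambda_0^ut}$ with probability at least $1/2$. Always $\operatorname{vol}\mathcal K_{t+1}\le1$. Comparing with (19) as $t\to\infty$ gives $\lambda_0^u\le2H_*pd\,r$. This is (II), with $c_2=4H_*\ln2$. $\square$

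*Proof of Theorem 4.* Necessity is Theorem 3(I). For sufficiency, normalize $C_0=1$, fix a spanning tree, and take $T$ from Lemma 2. Let $j$ be the parent of follower $i$.

In the block starting at $nT$, with local time $t\in[0,T)$, follower $i$ uses
$$s_i=\hat x_{i0}=e^{at}\hat x_{i0}(nT),\qquad r_{ij}=\hat x_{i0}+e^{at}\xi(t).$$
It obtains $\xi$ by applying the rule of Lemma 2, with $R_0=2^{-n}$, to $\int e^{-at}dz_{ij}$. Conditionally on the past at time $nT$, this signal satisfies the hypotheses of the lemma with $\theta=\delta_j(nT)-\delta_i(nT)$.

At the end of the block, set $\hat x_{i0}((n+1)T)=e^{aT}(\hat x_{i0}(nT)+\xi(T))$. Then
$$\delta_i((n+1)T)=e^{aT}\big(\delta_j(nT)-(\theta-\xi(T))\big).$$
With $v_i(n)=(\mathbb E\delta_i(nT)^2)^{1/2}$, (12) gives
$$v_i(n+1)\le\tfrac12v_i(n)+(e^{aT}+\tfrac12)v_j(n)+C(\Upsilon+2^{-n}).$$
Since $v_0=0$, induction on depth gives $\limsup_nv_i(n)\le C\Upsilon$, with $C$ independent of the initial states and the execution. Within a block, $\delta_i$ grows by a factor of at most $e^{aT}$. With the controller (6), (15) gives both tracking claims. On a star no follower's broadcast is used, so we may set $s_i=r_{i0}$. $\square$
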